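\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Q}{\mathcal Q}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Mixing Time Dependence for Variational Inequalities\\ with Markovian Noise Bounded Only at the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study variational inequalities (VIs) whose operator is sampled along a Markov chain with mixing time $\tau$. Every sample is $L$-Lipschitz and $\mu$-strongly monotone, and the noise level $\sigma_*$ is controlled only at the solution. For this class, Solodkin et al.\ obtained the complexity $\widetilde{\mathcal O}(\frac L\mu\log\frac1\epsilon+\frac{\tau^2\sigma_*^2}{\mu^2\epsilon})$ for Extragradient and asked whether the factor $\tau^2$ can be reduced. We show that coupling Extragradient to one slowly moving vector gives the optimal complexity $\mathcal O(\frac L\mu\log\frac1\epsilon+\frac{\tau\sigma_*^2}{\mu^2\epsilon})$, still with two oracle calls per transition of the chain. The analysis covers constraints and noise with only a second moment, and it gives optimal confidence bounds for bounded noise. A variant that does not know $\tau$ loses a factor $\log^2(2\tau)$ in the second term. We also determine, up to absolute constants, the worst-case noise floor of unmodified constant-step Extragradient. For that method the factor $\tau^2$ is attained, already in the plane and with a two-state chain.
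\end{abstract}

\section{Introduction}
Stochastic first-order methods are usually analyzed for independent samples, yet their data often come from a single trajectory of a random process. A learning agent observes consecutive states of its environment \cite{bhandari}, and a decentralized solver may follow a random walk over a network \cite{duchi,even}. Markov chains are the standard model for such data. The price of dependence is then measured by the mixing time $\tau$.

A convergence bound for a strongly convex or strongly monotone problem has two terms. The deterministic term describes how quickly the initial point is forgotten, and the stochastic term describes how quickly the noise is averaged out. Since $T$ dependent samples carry about as much information as $T/\tau$ independent ones, one expects a factor $\tau$ in the second term. Ideally, $\tau$ should appear nowhere else.

This is hard to achieve for variational inequalities, which include saddle point and equilibrium problems \cite{fp}. A monotone operator can rotate the iterates quickly while barely changing their distance to the solution. The iterates may therefore travel far within one mixing time and become correlated with the noise. Batching prevents this, but it multiplies the deterministic term by $\tau$. Updating after every sample keeps that term intact, but the available stochastic term is then quadratic in $\tau$. The aim of this paper is to remove this trade-off.

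\subsection{Related Work}
Extragradient \cite{korp} and Mirror-Prox \cite{nem} are the basic methods for Lipschitz monotone VIs. On strongly monotone problems Extragradient reaches squared distance $\epsilon$ in $\mathcal O(\frac L\mu\log\frac1\epsilon)$ steps, which matches the lower bound of \cite{zhz}. Independent noise of bounded variance was treated in \cite{jnt}. Using one sample in both half-steps makes it enough to control the noise at the solution \cite{mish,gorb}.

The closest work to ours is by Solodkin, Ermoshin, Gavrilenko and Beznosikov \cite{source}. They run same-sample Extragradient along a Markov chain with a constant step $\gamma\le\min\{\frac1{2L},\frac1{4\mu}\}$. Their Theorem~3.4 bounds the mean squared error by a term decaying as $(1-\mu\gamma/2)^T$ plus $50\gamma\tau^2\sigma_*^2/\mu$. After tuning, the complexity is
\begin{equation}\label{eq:old}
\widetilde{\mathcal O}\Big(\frac L\mu\log\frac1\epsilon+\frac{\tau^2\sigma_*^2}{\mu^2\epsilon}\Big).
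\end{equation}
Their experiments suggest linear growth in $\tau$, and they leave the discrepancy open.

Beznosikov et al.\ \cite{bez} use randomized batches and need strong monotonicity only on average. If $\|F(z,\xi)-F(z)\|^2\le\sigma^2+\Delta^2\|z-z^*\|^2$, their complexity is
\begin{equation}\label{eq:batch}
\widetilde{\mathcal O}\Big(\tau\Big(\frac{L+\Delta}\mu+\frac{\Delta^2}{\mu^2}\Big)\log\frac1\epsilon+\frac{\tau\sigma^2}{\mu^2\epsilon}\Big).
\end{equation}
Other approaches to Markovian VIs skip samples \cite{kll} or replay them from a buffer \cite{nakul}. For minimization with smooth strongly convex samples, Even \cite{even} obtains $\widetilde{\mathcal O}(\frac L\mu\log\frac1\epsilon+\frac{L\tau\sigma_*^2}{\mu^3\epsilon})$. It is also known that Markovian data bias constant-step linear stochastic approximation \cite{bresler,huo}. Our lower bound for Extragradient exploits a nonlinear version of this effect.

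Several of our tools come from earlier work. The symmetric coupling of an iterate to a slow vector is the elastic averaging of \cite{easgd}. Related devices appear in Lookahead \cite{look,lookmm} and in variance-reduced Extragradient \cite{am}. Dyadic scales are used in \cite{dl,nakul} to handle an unknown mixing time. We also use the Poisson equation \cite{bmp}, a step schedule from \cite{stich}, and the splitting of a delayed sum into residue classes, which \cite{sarkar} applies to Markovian SGD. The new observation behind our upper bound is that elastic coupling controls the displacement over $\tau$ steps at cost $\tau$ instead of $\tau^2$, without slowing the contraction.

\subsection{Our Contributions}
\noindent$\bullet$ \textbf{Optimal Rate of Convergence}\\
We keep the step size range, the contraction factor and the oracle cost of \cite{source}, and reduce the noise term to $\mathcal O(\gamma\tau\sigma_*^2/\mu)$ (Theorem~\ref{th:main}). The tuned complexity has no hidden logarithms, and both of its terms are optimal.

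\smallskip\noindent$\bullet$ \textbf{Weaker Assumptions and Stronger Guarantees}\\
The result allows constraints and unbounded noise with a second moment at the solution. For bounded noise it holds from any initial state and with high probability. Not knowing $\tau$ costs a factor $\log^2(2\tau)$ in the stochastic term only (Corollary~\ref{cor}).

\smallskip\noindent$\bullet$ \textbf{Exact Influence of the Mixing Time on Extragradient}\\
We prove matching upper and lower bounds on the noise floor of the method of \cite{source} for every admissible constant step (Theorem~\ref{th:plain}). They show that no sharper analysis of that method can give our rate.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto the feasible set, and $x_+=\max\{x,0\}$. The chain $\{\xi^t\}_{t\ge0}$ has state space $\Xi$, kernel $\Q$ and invariant distribution $\pi$. We set $\F_t=\sigma(\xi^0,\dots,\xi^t)$. The total variation distance takes values in $[0,1]$. Time indices in sums are nonnegative.

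\section{Technical preliminaries}
Let $\Z\subseteq\R^d$ be nonempty, closed and convex, and let $F(z)=\E_{\xi\sim\pi}F(z,\xi)$. The problem is to
\begin{equation}\label{eq:vi}
\text{find } z^*\in\Z \text{ such that } \ip{F(z^*)}{z-z^*}\ge0\text{ for all }z\in\Z.
\end{equation}
At time $t$ a method can evaluate only the current sample $F(\cdot,\xi^t)$. Fix $0<\mu\le L$.

\begin{assumption}[Lipschitzness]\label{as:lip}
$\|F(z,\xi)-F(z',\xi)\|\le L\|z-z'\|$ for all $z,z'\in\Z$ and $\xi\in\Xi$.
\end{assumption}

\begin{assumption}[strong monotonicity]\label{as:mon}
$\ip{F(z,\xi)-F(z',\xi)}{z-z'}\ge\mu\|z-z'\|^2$ for all $z,z'\in\Z$ and $\xi\in\Xi$.
\end{assumption}

Both properties pass to $F$, so $z^*$ exists and is unique \cite{fp}. Write $b(\xi)=F(z^*,\xi)-F(z^*)$ for the noise at the solution.

\begin{assumption}[noise at the solution]\label{as:noise}
For some $\sigma_*>0$, one of the following holds:
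\begin{itemize}
\item[(a)] $\|b(\xi)\|\le\sigma_*$ for all $\xi$, and $\xi^0$ has any distribution;
\item[(b)] $\E_{\xi\sim\pi}\|b(\xi)\|^2\le\sigma_*^2$, and $\xi^0\sim\pi$.
\end{itemize}
\end{assumption}

\begin{assumption}[mixing]\label{as:mix}
For an integer $\tau\ge1$, $\sup_{\xi,\xi'}\|\Q^\tau(\xi,\cdot)-\Q^\tau(\xi',\cdot)\|_{\rm TV}\le\frac12$.
\end{assumption}

The setting of \cite{source} is the special case with $\Z=\R^d$, a stationary chain, Assumption~\ref{as:noise}(a), and
\begin{equation}\label{eq:strongmix}
\sup_{\xi,\xi'}\|\Q^t(\xi,\cdot)-\Q^t(\xi',\cdot)\|_{\rm TV}\le2^{-t/\tau}\quad\text{for all }t\ge1,
\end{equation}
where we round their mixing time up to an integer. All our hard instances belong to this special case.

\section{Main results}
Algorithm~\ref{alg} maintains the iterate $z^t$ and $K\in\{0,1,\dots,\infty\}$ auxiliary vectors $y_k^t$, which we call anchors. Anchor $k$ has a mass $m_k$ and a time scale $\theta_k$. Before each Extragradient step, the iterate and the anchors move toward each other in a way that preserves their center of mass. One anchor suffices when $\tau$ is known. With $K=0$, $\Z=\R^d$ and a constant step, we recover the method of \cite{source}.

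\begin{algorithm}[ht]
\caption{\texttt{Elastic Extragradient}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Parameters:} steps $\gamma_t$, masses $m_k>0$ with $\sum_km_k\le\frac12$, time scales $\theta_k\ge2$
\State \textbf{Initialization:} fix $z^0\in\Z$ and set $y_k^0=z^0$ for all $k$
\For{$t=0,\dots,T-1$}
\State $p_{k,t}=\max\{1/\theta_k,\,2\mu\gamma_t\}$ for all $k$
\State $\bar z^t=z^t+\sum_km_kp_{k,t}(y_k^t-z^t)$
\State $y_k^{t+1}=y_k^t+p_{k,t}(z^t-y_k^t)$ for all $k$
\State $z^{t+\frac12}=\Pi\big(\bar z^t-\gamma_tF(\bar z^t,\xi^t)\big)$
\State $z^{t+1}=\Pi\big(\bar z^t-\gamma_tF(z^{t+\frac12},\xi^t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout this section Assumptions~\ref{as:lip}--\ref{as:mix} hold, and the steps are deterministic with
\begin{equation}\label{eq:steps}
0<\gamma_0\le\min\Big\{\frac1{2L},\frac1{4\mu}\Big\},\qquad 0\le\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\le\frac\mu4\quad(t\ge1).
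\end{equation}
Constant steps are allowed. Since $p_{k,t}\le\frac12$, all points stay in $\Z$. The anchors lie in the convex hull of the past iterates, so all sums over $k$ converge. We write $u^t=z^{t+\frac12}-z^*$, $b^t=b(\xi^t)$, $R=\|z^0-z^*\|$ and $G=6\sigma_*$.

The proof rests on three lemmas. The first two hold for every sequence of samples, and only the third uses the Markov property. We begin with a descent inequality for the energy $V_t$ and the dissipation $D_t$, defined by
\begin{align*}
V_t&=\|z^t-z^*\|^2+\sum_km_k\|y_k^t-z^*\|^2,\\
D_t&=\frac{\mu\gamma_t}8\|u^t\|^2+\frac14\|z^t-z^{t+\frac12}\|^2+\frac14\sum_km_kp_{k,t}\Big(\|y_k^t-z^{t+\frac12}\|^2+2\|y_k^t-z^t\|^2\Big).
\end{align*}

\begin{lemma}\label{lem:descent}
For all $t\ge0$,
\[
V_{t+1}\le\Big(1-\frac{\mu\gamma_t}2\Big)V_t-D_t-\frac{3\mu\gamma_t}8\|u^t\|^2-2\gamma_t\ip{b^t}{u^t}.
\]
\end{lemma}
\begin{proof}
Drop the index $t$, and put $w=z^{t+\frac12}$, $z^+=z^{t+1}$. Apply \eqref{eq:proj} to line 8 with $x'=z^*$ and to line 7 with $x'=z^+$. The sum of the two inequalities is
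\begin{align*}
\|z^+-z^*\|^2&\le\|\bar z-z^*\|^2-\|\bar z-w\|^2-\|w-z^+\|^2\\
&\quad+2\gamma\ip{F(w,\xi)-F(\bar z,\xi)}{w-z^+}-2\gamma\ip{F(w,\xi)}u.
\end{align*}
By \eqref{eq:young} and $\gamma L\le\frac12$, the fourth term is at most $\frac14\|\bar z-w\|^2+\|w-z^+\|^2$. Assumption~\ref{as:mon} and \eqref{eq:vi} give $\ip{F(w,\xi)}u\ge\mu\|u\|^2+\ip bu$. This yields the usual Extragradient estimate
\begin{equation}\label{eq:eg}
\|z^+-z^*\|^2\le\|\bar z-z^*\|^2-\tfrac34\|\bar z-w\|^2-2\mu\gamma\|u\|^2-2\gamma\ip bu.
\end{equation}
Let $a_k=m_kp_k$ for $k\ge1$ and $a_0=1-\sum_ka_k\ge\frac34$, so that $\bar z=a_0z+\sum_ka_ky_k$. For every $x$,
\[
\|\bar z-x\|^2=a_0\|z-x\|^2+\sum_ka_k\|y_k-x\|^2-S,
\]
where $S=a_0\|z-\bar z\|^2+\sum_ka_k\|y_k-\bar z\|^2\ge0$. Use this in \eqref{eq:eg} with $x=z^*$ and $x=w$, and discard the resulting term $-S/4$. Line 6 gives
\[
m_k\|y_k^+-z^*\|^2=(m_k-a_k)\|y_k-z^*\|^2+a_k\|z-z^*\|^2-a_k(1-p_k)\|y_k-z\|^2.
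\]
Adding these identities over $k$, we obtain
\[
V_{t+1}\le V_t-\tfrac9{16}\|z-w\|^2-\sum_ka_k\Big(\tfrac34\|y_k-w\|^2+\tfrac12\|y_k-z\|^2\Big)-2\mu\gamma\|u\|^2-2\gamma\ip bu.
\]
Finally, $\|x-z^*\|^2\le2\|u\|^2+2\|x-w\|^2$, $\mu\gamma\le\frac14$ and $\mu\gamma\le p_k/2$ imply
\[
\tfrac{\mu\gamma}2V_t\le\tfrac32\mu\gamma\|u\|^2+\tfrac14\|z-w\|^2+\tfrac12\sum_ka_k\|y_k-w\|^2.
\]
The sum of the last two displays gives the claim.
\end{proof}

The term $\ip{b^t}{u^t}$ is not centered. As in \cite{source}, we will compare $u^t$ with an earlier iterate, so we need to bound the displacement over $\tau$ steps. Define
\[
P_t=\prod_{s<t}\Big(1-\frac{\mu\gamma_s}2\Big),\qquad\omega_t=\frac1{P_{t+1}},\qquad t_H=\inf\{t\ge0:\mu\gamma_tH\le1\},
\]
with $\inf\emptyset=\infty$. We call $H\ge\tau$ a \emph{displacement constant} if, almost surely and for all $T$,
\begin{equation}\label{eq:disp}
\sum_{t_H\le t<T-\tau}\omega_t\|u^{t+\tau}-u^t\|^2\le H\sum_{t<T}\omega_t\big(D_t+\tau\gamma_t^2G^2\big).
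\end{equation}
Adding up the individual steps of the method gives $H$ of order $\tau^2$. Passing through an anchor with $\theta_k\approx\tau$ gives $H$ of order $\tau$.

\begin{lemma}\label{lem:disp}
For every anchor $k$, the number $H=16(\theta_k+\tau^2/\theta_k)/m_k$ is a displacement constant.
\end{lemma}
\begin{proof}
Drop the index $k$. We have $H\ge\tau$ and $H\ge2\theta$. For $s\ge t_H$ it follows that $2\mu\gamma_s\le2/H\le1/\theta$, so $p_s=1/\theta$. Put $A_s=\|y^s-z^{s+\frac12}\|$ and $B_s=\|y^s-z^s\|$. Then $\|y^{s+1}-y^s\|=B_s/\theta$. For $t\ge t_H$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\|u^{t+\tau}-u^t\|^2&\le\Big(A_t+A_{t+\tau}+\frac1\theta\sum_{s=t}^{t+\tau-1}B_s\Big)^2
\le\Big(4+\frac{\tau^2}{2\theta^2}\Big)\Big(\frac{A_t^2+A_{t+\tau}^2}2+\frac2\tau\sum_{s=t}^{t+\tau-1}B_s^2\Big).
\end{align*}
Multiply by $\omega_t$ and sum over $t_H\le t<T-\tau$. The weights increase, and each $B_s$ occurs at most $\tau$ times. Hence the left side of \eqref{eq:disp} is at most
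\[
\Big(4+\frac{\tau^2}{2\theta^2}\Big)\sum_{t_H\le s<T}\omega_s(A_s^2+2B_s^2)\le\Big(4+\frac{\tau^2}{2\theta^2}\Big)\frac{4\theta}m\sum_{s<T}\omega_sD_s\le H\sum_{s<T}\omega_sD_s.\qedhere
\]
\end{proof}

The third lemma turns any displacement constant into an error bound. It uses the Poisson equation for $\Q^\tau$, whose solution has size $\mathcal O(\sigma_*)$ regardless of $\tau$.

\begin{lemma}\label{lem:noise}
If $H$ is a displacement constant, then for all $T\ge1$,
\[
\E V_T\le P_TV_0+36H\frac{\gamma_{T-1}G^2}\mu.
\]
Under Assumption~\ref{as:noise}(a), for each $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
V_T\le P_TV_0+\Big(36H+16\tau\log\frac1\delta\Big)\frac{\gamma_{T-1}G^2}\mu.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: weights.} Put $\beta_t=\gamma_t\omega_t$ and $\beta=\beta_{T-1}$. By \eqref{eq:steps}, for $t\ge1$,
\[
\frac{\beta_{t-1}}{\beta_t}=\frac{\gamma_{t-1}}{\gamma_t}\Big(1-\frac{\mu\gamma_t}2\Big)\le\frac{1-\mu\gamma_t/2}{1-\mu\gamma_t/4}\le1-\frac{\mu\gamma_t}4.
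\]
Thus $\beta_t-\beta_{t-1}\ge\mu\gamma_t\beta_t/4$, also for $t=0$ if we set $\beta_{-1}=0$. So $\beta_t$ increases and
\begin{equation}\label{eq:weights}
\sum_{t<T}\gamma_t\beta_t\le4\beta/\mu.
\end{equation}
Multiplying Lemma~\ref{lem:descent} by $\omega_t$ and telescoping gives
\begin{equation}\label{eq:tele}
\frac{V_T}{P_T}\le V_0-\sum_{t<T}\omega_tD_t-\sum_{t<T}\beta_t\Big(\frac{3\mu}8\|u^t\|^2+2\ip{b^t}{u^t}\Big).
\end{equation}
For $t<t_H$ we have $1/\mu<H\gamma_t$. For these indices \eqref{eq:young} is enough:
\begin{equation}\label{eq:early}
-\frac{3\mu}8\|u^t\|^2-2\ip{b^t}{u^t}\le\frac8{3\mu}\|b^t\|^2\le3H\gamma_t\|b^t\|^2.
\end{equation}

\emph{Step 2: the remaining noise.} Let $c_t=\beta_t$ for $t\ge t_H$, and $c_t=0$ for all other integers $t$. This sequence is nondecreasing. Lemma~\ref{lem:poisson} provides $g$ and $h=\Q^\tau g$ with $b=g-h$. Write $g^t=g(\xi^t)$ and $h^t=h(\xi^t)$. Shifting an index by $\tau$ gives the identity
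\begin{align*}
-\sum_{t<T}c_t\ip{b^t}{u^t}={}&-\sum_{t<T}(c_t-c_{t-\tau})\ip{g^t}{u^t}+\sum_{T-\tau\le t<T}c_t\ip{h^t}{u^t}\\
&-\sum_{t<T-\tau}c_t\ip{g^{t+\tau}}{u^{t+\tau}-u^t}+M,
\end{align*}
where $M=\sum_{t<T-\tau}X_t$ and $X_t=c_t\ip{h^t-g^{t+\tau}}{u^t}$. Multiply it by $2$. In the first two sums use $2|\ip x{u^t}|\le\frac\mu8\|u^t\|^2+\frac8\mu\|x\|^2$ and $0\le c_t-c_{t-\tau}\le c_t$. In the third, for $t\ge t_H$, use
\[
2c_t|\ip{g^{t+\tau}}{u^{t+\tau}-u^t}|\le\frac{\omega_t}H\|u^{t+\tau}-u^t\|^2+H\gamma_t\beta_t\|g^{t+\tau}\|^2,
\]
and then \eqref{eq:disp}. When we substitute these bounds and \eqref{eq:early} into \eqref{eq:tele}, the dissipation cancels, and
\begin{equation}\label{eq:path}
\frac{V_T}{P_T}\le V_0+N+2M-\frac\mu8\sum_{t<T}c_t\|u^t\|^2,
\end{equation}
where
\begin{align*}
N={}&\sum_{t<T}\gamma_t\beta_t\big(3H\|b^t\|^2+H\|g^{t+\tau}\|^2+\tau G^2\big)\\
&+\frac8\mu\sum_{t<T}(c_t-c_{t-\tau})\|g^t\|^2+\frac8\mu\sum_{T-\tau\le t<T}c_t\|h^t\|^2.
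\end{align*}
Note that $\sum_{t<T}(c_t-c_{t-\tau})=\sum_{T-\tau\le t<T}c_t\le\tau\beta$. By Lemma~\ref{lem:poisson}, every squared norm in $N$ has expectation at most $G^2$. With \eqref{eq:weights} and $\tau\le H$,
\[
\E N\le(12H+4H+4\tau+8\tau+8\tau)\,\beta G^2/\mu\le36H\beta G^2/\mu.
\]
In case (a) the same bound holds for $N$ itself.

\emph{Step 3: expectation.} The iterates are square integrable by induction, because $\|F(z,\xi)\|\le L\|z-z^*\|+\|F(z^*)\|+\|b(\xi)\|$. The vector $u^t$ is $\F_t$-measurable and $\E[g^{t+\tau}\mid\F_t]=h^t$. Therefore $\E[X_t\mid\F_t]=0$ and $\E M=0$. Taking expectations in \eqref{eq:path} and using $P_T\beta=\gamma_{T-1}$ proves the first claim.

\emph{Step 4: high probability.} In case (a), conditionally on $\F_t$, the variable $X_t$ is centered and lies in an interval of length $2Gc_t\|u^t\|$. For $s>0$ put $Y_t=sX_t-\frac12s^2G^2c_t^2\|u^t\|^2$. Hoeffding's lemma gives $\E[\exp Y_t\mid\F_t]\le1$. Since $Y_t$ is $\F_{t+\tau}$-measurable, successive conditioning shows that
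\[
\E\exp\Big(\sum_{t<T-\tau,\ t\equiv j\ (\mathrm{mod}\ \tau)}Y_t\Big)\le1,\qquad j=0,\dots,\tau-1.
\]
By convexity of the exponential, $\E\exp(\frac1\tau\sum_{t<T-\tau}Y_t)\le1$. Markov's inequality and $c_t\le\beta$ now give, with probability at least $1-\delta$,
\[
2M\le sG^2\beta\sum_{t<T}c_t\|u^t\|^2+\frac{2\tau}s\log\frac1\delta.
\]
Choose $s=\mu/(8G^2\beta)$ and substitute into \eqref{eq:path}.
\end{proof}

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{th:main}
Suppose that Assumptions~\ref{as:lip}--\ref{as:mix} hold, the steps satisfy \eqref{eq:steps}, and $K\ge1$. Put
\[
\Lambda=\min_k\frac1{m_k}\Big(\theta_k+\frac{\tau^2}{\theta_k}\Big).
\]
There is an absolute constant $C$ such that, for all $T\ge1$,
\[
\E\|z^T-z^*\|^2\le\frac32R^2\prod_{t<T}\Big(1-\frac{\mu\gamma_t}2\Big)+C\,\frac{\gamma_{T-1}\Lambda\sigma_*^2}\mu.
\]
Under Assumption~\ref{as:noise}(a), for each $T$ and $\delta\in(0,1)$, the right side with $\Lambda$ replaced by $\Lambda+\tau\log\frac1\delta$ bounds $\|z^T-z^*\|^2$ with probability at least $1-\delta$.
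\end{theorem}
\begin{proof}
The minimum is attained also for $K=\infty$, since its $k$-th entry is at least $2\tau/m_k\to\infty$. By Lemma~\ref{lem:disp}, we can apply Lemma~\ref{lem:noise} with $H=16\Lambda$. It remains to use $\|z^T-z^*\|^2\le V_T$, $V_0\le\frac32R^2$ and $G^2=36\sigma_*^2$. One can take $C=16\cdot36^2$.
\end{proof}

In particular, one anchor with $m_1=\frac12$ and $\theta_1=2\tau$ has $\Lambda=5\tau$. For every constant step allowed in \cite{source} we then get
\[
\E\|z^T-z^*\|^2\le\frac32\Big(1-\frac{\mu\gamma}2\Big)^TR^2+5C\,\frac{\gamma\tau\sigma_*^2}\mu.
\]

\begin{corollary}[Step tuning for Theorem~\ref{th:main}]\label{cor}
Let $\gamma_t=\big(4L+\frac\mu4(t-\frac T2)_+\big)^{-1}$ and $0<\epsilon\le R^2$.
\begin{itemize}
\item[(i)] With $K=1$, $m_1=\frac12$ and $\theta_1=2\tau$, the accuracy $\E\|z^T-z^*\|^2\le\epsilon$ is reached with
\begin{equation}\label{eq:new}
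T=\mathcal O\Big(\frac L\mu\log\frac{2R^2}\epsilon+\frac{\tau\sigma_*^2}{\mu^2\epsilon}\Big)
\end{equation}
samples and $2T$ oracle calls.
\item[(ii)] With $K=\infty$, $m_k=\frac1{2k(k+1)}$ and $\theta_k=2^k$, the method uses neither $\tau$ nor $\sigma_*$. It satisfies \eqref{eq:new} with $\tau\log^2(2\tau)$ in place of $\tau$, and it stores $\mathcal O(\log(L/\mu+T))$ vectors.
\end{itemize}
Under Assumption~\ref{as:noise}(a), adding $\mathcal O\big(\frac{\tau\sigma_*^2}{\mu^2\epsilon}\log\frac1\delta\big)$ to either budget gives $\|z^T-z^*\|^2\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
The steps satisfy \eqref{eq:steps}. At least $T/2$ of them equal $\frac1{4L}$, and $1/\gamma_{T-1}\ge4\mu+\frac\mu4(\frac T2-1)\ge\frac{\mu T}8$. The bound of Theorem~\ref{th:main} is therefore at most
\[
\frac32R^2\exp\Big(-\frac{\mu T}{16L}\Big)+\frac{8C\Lambda\sigma_*^2}{\mu^2T},
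\]
and likewise with $\Lambda+\tau\log\frac1\delta$. In (i), $\Lambda=5\tau$. In (ii), the index $k$ with $\tau<2^k\le2\tau$ gives $\Lambda\le5k(k+1)\tau\le10\tau\log_2^2(2\tau)$. All anchors with $2^{-k}\le2\mu\gamma_{T-1}$ receive identical updates, so they are stored as one vector with their total mass.
\end{proof}

We next ask whether the anchors are needed. The following theorem determines the worst-case noise floor of the method without them.

\begin{theorem}[Noise floor of Extragradient]\label{th:plain}
Let $K=0$, $\Z=\R^d$ and $\gamma_t\equiv\gamma\le\min\{\frac1{2L},\frac1{4\mu}\}$. Put
\[
\Psi=\min\big\{1,\ \mu\gamma\tau^2,\ \mu\gamma\tau+(\gamma L\tau)^2\big\}.
\]
There are absolute constants $C',c>0$ with the following properties.
\begin{itemize}
\item[(i)] Under Assumptions~\ref{as:lip}, \ref{as:mon}, \ref{as:noise}(a) and \ref{as:mix}, for all $T\ge1$,
\[
\E\|z^T-z^*\|^2\le(1-\mu\gamma/2)^TR^2+C'\,\Psi\sigma_*^2/\mu^2.
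\]
\item[(ii)] For all $L,\mu,\sigma_*,\tau,\gamma$ as above, there is an instance of these assumptions with $d\le2$ and a stationary two-state chain satisfying \eqref{eq:strongmix} such that, for $z^0=z^*$,
\[
\E\|z^T-z^*\|^2\ge c\,\Psi\sigma_*^2/\mu^2\quad\text{for all }T\ge1/(\mu\gamma).
\]
\end{itemize}
\end{theorem}
\begin{proof}[Proof of (i)]
Put $d_s=\|z^{s+\frac12}-z^s\|$. Then $\|z^{s+1}-z^{s+\frac12}\|\le\gamma Ld_s\le d_s/2$. As in \cite[Lemma~3.2]{source}, this gives $\|u^{t+\tau}-u^t\|\le\frac32\sum_{s=t}^{t+\tau}d_s$. So the left side of \eqref{eq:disp} is at most
\[
\tfrac94(\tau+1)^2\sum_{s<T}\omega_sd_s^2\le9\tau^2\sum_{s<T}\omega_sd_s^2.
\]
Since $d_s^2\le4D_s$, the number $36\tau^2$ is a displacement constant.

Also $d_s=\gamma\|F(z^s,\xi^s)\|\le\frac12d_s+\gamma L\|u^s\|+\gamma\sigma_*$, whence
\[
d_s^2\le8\gamma^2L^2\|u^s\|^2+8\gamma^2\sigma_*^2\le\frac{64\gamma L^2}\mu D_s+\gamma^2G^2.
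\]
Thus $9\tau+576\tau^2\gamma L^2/\mu$ is a displacement constant too. Lemma~\ref{lem:noise} gives the second and third entries of $\Psi$. For the first entry, Lemma~\ref{lem:descent} and \eqref{eq:young} give $V_{t+1}\le(1-\frac{\mu\gamma}2)V_t+\frac{8\gamma}{3\mu}\sigma_*^2$, and hence $V_T\le P_TR^2+\frac{16}3\sigma_*^2/\mu^2$.
\end{proof}

Part (ii) is proved in Section~\ref{sec:hard}, together with the following bound for arbitrary methods. This last bound is a standard two-point argument in the spirit of \cite{duchi,bresler,bez}. We include it to confirm optimality in exactly our class.

\begin{theorem}[Lower bound for all methods]\label{th:minimax}
Let $0<\epsilon\le\sigma_*^2/(16\mu^2)$. There are two instances with $\Z=\R$ and the same oracle, satisfying Assumptions~\ref{as:lip}, \ref{as:mon}, \ref{as:noise}(a) and \eqref{eq:strongmix}, such that every possibly randomized function $\hat z$ of $\xi^0,\dots,\xi^{T-1}$ satisfies, on one of them,
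\[
\mathbb P\big(|\hat z-z^*|^2\ge\epsilon\big)\ge\frac19\exp\Big(-\frac{12\mu^2\epsilon T}{\tau\sigma_*^2}\Big).
\]
\end{theorem}

\section{Discussion}
Write $\kappa=L/\mu$ and $v=\sigma_*^2/(\mu^2\epsilon)$. Up to logarithms, \eqref{eq:old} equals $\kappa+\tau^2v$. The bound \eqref{eq:batch} is at least $\tau\kappa+\tau v$, and it becomes $\tau\kappa^2+\tau v$ when $\Delta$ is of order $L$, which our assumptions allow. Our bound is $\kappa+\tau v$. For $\kappa=\tau v$ it improves on both by a factor of at least $\tau$. For gradient operators it also removes the factor $\kappa$ from the stochastic term of \cite{even}.

Neither term of \eqref{eq:new} can be improved. For large $v$ and small $\delta$, Theorem~\ref{th:minimax}, applied to a constant multiple of $\epsilon$, shows that any method needs $\Omega(\tau v)$ samples in mean square and $\Omega(\tau v\log\frac1\delta)$ samples at confidence $1-\delta$. For large $\kappa$ and large dimension, first-order methods that move in the span of the observed operator values need $\Omega(\kappa\log(R^2/\epsilon))$ calls even without noise \cite{zhz}. The lower bounds of \cite{bresler,bez} in which $\tau$ multiplies the condition number do not apply here, because they do not require each sample to be strongly monotone.

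Theorem~\ref{th:plain} answers the question raised in \cite{source}. If $\mu/L^2\le\gamma\le1/(\mu\tau^2)$, then $\Psi=\mu\gamma\tau^2$, so their noise term is sharp for their method. Their experiments use additive noise, whereas the noise in our planar example grows with the distance to the solution.

Tuning the constant step does not close the gap. Suppose that $\epsilon<R^2/16$, $v>1/c$, and an admissible pair $(\gamma,T)$ guarantees mean squared error $\epsilon$ on all instances with $\|z^0-z^*\|\le R$. On $F(z,\xi)=\mu z$ with $\|z^0\|=R$ we have $\|z^T\|\ge(1-\mu\gamma)^TR$, which forces $T\ge1/(\mu\gamma)$. Theorem~\ref{th:plain}(ii) then forces $\Psi\le1/(cv)<1$, and so
\[
T=\Omega\big(\tau v+\min\{\tau^2v,\ \kappa\tau\sqrt v\}\big).
\]
For $\kappa=\tau v$ this is $\Omega(\tau^2v)$, while Algorithm~\ref{alg} needs $\mathcal O(\tau v\log(R^2/\epsilon))$ steps.

These comparisons concern orders of growth; our absolute constants are not optimized. Like \cite{source}, we need every sample to be strongly monotone and we evaluate it twice. Theorem~\ref{th:plain}(ii) covers constant steps only. We do not know whether the factor $\log^2(2\tau)$ in Corollary~\ref{cor}(ii) can be removed.

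\section{Hard Instances}\label{sec:hard}
\subsection{Problem formulation}
The main example combines a random rotation about one point with a monotone field that pushes the iterate back along circles about another point. The mismatch between the two centers drives the iterate outward. We first construct the restoring field.

In $\R^2$ let $e=(1,0)$ and $Jz=(-z_2,z_1)$. For $z\ne0$ write $z=r(\cos\phi,\sin\phi)$, $q=\sin\phi$, $e_r=z/r$ and $e_\phi=Je_r$. Define $A(0)=0$ and
\[
A(z)=q\,Jz+3\nabla f(z),\qquad f(z)=\tfrac12\big[(z_2-z_1)_+^2+(-z_2-z_1)_+^2+(-z_1)_+^2\big].
\]

\begin{lemma}\label{lem:A}
The operator $A$ is monotone and $11$-Lipschitz. If $|z_2|<z_1$, then $A(z)=qJz$.
\end{lemma}
\begin{proof}
The last claim is immediate. The operator is continuous, and it is continuously differentiable off three lines through the origin. The Jacobian of $qJz=r\sin\phi\,e_\phi$ is $\sin\phi\,J+\cos\phi\,e_\phi e_\phi^\top$. It has norm at most $2$. Its symmetric part is positive semidefinite for $z_1>0$, and is at least $-I$ everywhere.

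Next, $0\preceq\nabla^2f\preceq\operatorname{diag}(3,2)$. For $z_1<0$, the third term of $f$ and at least one of the first two are active. So, for one choice of sign,
\[
\nabla^2f\succeq\begin{pmatrix}2&\pm1\\\pm1&1\end{pmatrix}\succeq\frac{3-\sqrt5}2I\succeq\frac13I.
\]
Off the three lines, the Jacobian of $A$ thus has norm at most $11$ and a positive semidefinite symmetric part. Integrate along segments that meet these lines in finitely many points, and extend to all segments by continuity.
\end{proof}

\subsection{Setup}
Let $\lambda=2^{-1/\tau}$ and $\Xi=\{-1,1\}$. At each step the chain keeps its state with probability $\lambda$. Otherwise it redraws the state from the distribution $\pi_\vartheta$ with mean $\vartheta$. It starts from $\pi_\vartheta$, so it is stationary, and \eqref{eq:strongmix} holds with equality. For $\vartheta=0$ this is the symmetric chain used in the experiments of \cite{source}, and
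\[
\E[\xi^{t+1}\mid\F_t]=\lambda\xi^t,\qquad\E[\xi^s\xi^t]=\lambda^{|t-s|}.
\]

\subsection{Results}
\begin{proof}[Proof of Theorem~\ref{th:plain}(ii)]
Take $\vartheta=0$. Put $\nu=\mu\gamma\le\frac14$ and
\[
\Psi_1=\min\{1,\nu\tau\},\qquad\Psi_2=\min\{1,\nu\tau^2,(\gamma L\tau)^2\},
\]
so that $\Psi\le\Psi_1+\Psi_2$. Let $\eta\in(0,\frac1{178}]$ be a sufficiently small absolute constant. All constants in $\mathcal O(\cdot)$ below are absolute and do not depend on $\eta$.

\medskip\noindent\textbf{Case 1: $\nu\tau\ge\eta^3\Psi_2$.} Here $\Psi\le(1+\eta^{-3})\Psi_1$, and a scalar example of the kind used in \cite{even} suffices. Let $F(z,\xi)=\mu z-\sigma_*\xi$, so $z^0=z^*=0$. The method reads
\[
z^{t+1}=(1-\nu+\nu^2)z^t+(1-\nu)\gamma\sigma_*\xi^t.
\]
Let $n=\lceil1/\nu\rceil\le T$. In $z^T$ all samples have nonnegative coefficients. The last $n$ coefficients are at least $\frac34(1-\nu)^{1/\nu}\gamma\sigma_*\ge\frac3{16}\gamma\sigma_*$. All correlations are nonnegative. Among the last $n$ indices, at least $n\min\{n,\tau\}$ ordered pairs are at distance at most $\tau$, and these have correlation at least $\frac12$. Therefore
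\[
\E|z^T|^2\ge\tfrac9{512}\gamma^2\sigma_*^2\,n\min\{n,\tau\}\ge\tfrac9{512}\Psi_1\sigma_*^2/\mu^2.
\]

\medskip\noindent\textbf{Case 2: $\nu\tau<\eta^3\Psi_2$.} Here $\Psi\le2\Psi_2$. Set $\alpha=\eta\sqrt{\Psi_2}/\tau$ and $\ell=\alpha/\gamma$. Then
\begin{equation}\label{eq:regime}
\alpha\tau\le\eta,\qquad\alpha^2\le\eta^2\nu,\qquad\ell\le\eta L,\qquad\nu\le\eta\alpha^2\tau\le\eta^2\alpha,\qquad\nu\tau\le\eta^3.
\end{equation}
In particular $\mu\le\ell$. Consider
\[
F(z,\xi)=\mu(z-e)+16\ell A(z)-\ell\xi J(z+e).
\]
By Lemma~\ref{lem:A}, each sample is $\mu$-strongly monotone and Lipschitz with constant $\mu+177\ell\le178\ell\le L$. Since $A(e)=0$, the solution is $z^*=e$, and $\|F(e,\xi)\|=2\ell$. We rescale to noise level $\sigma_*$ at the end.

\emph{Step 1: one iteration.} Let
\[
\mathcal D=\big\{z:\ z_1>0,\ |q|\le\tfrac14,\ \|z+e\|\ge\tfrac32\big\}.
\]
This set contains $e$. For $z\in\mathcal D$ we have $r\ge\frac12$, $\cos\phi\ge0.96$ and $A(z)=qJz$. Hence
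\[
\|\gamma F(z,\xi)\|\le\nu(r+1)+4\alpha r+\alpha(r+1)\le10\alpha r.
\]
Let $z^+$ be the result of an Extragradient step from $z$, and define $r^+,q^+$ accordingly. By the Lipschitz bound, $z^+$ is within $178\alpha\cdot10\alpha r$ of $z-\gamma F(z,\xi)$. That is,
\begin{equation}\label{eq:expand}
z^+-z=-\nu(z-e)-16\alpha qJz+\alpha\xi J(z+e)+\mathcal O(\alpha^2r).
\end{equation}
Take the inner product with $e_r$. Since $\ip{Je}{e_r}=q$ and $\alpha^2\le\eta^2\nu$, for small $\eta$ we get
\begin{equation}\label{eq:r}
r^+\ge\ip{z^+}{e_r}=(1-\nu)r+\nu\cos\phi+\alpha\xi q+\mathcal O(\alpha^2r)\ge(1-2\nu)r+\alpha\xi q.
\end{equation}
The function $q$ has gradient $r^{-1}\cos\phi\,e_\phi$ at $z$, and its Hessian is $\mathcal O(r^{-2})$ on the ball of radius $r/2$ about $z$. As $\|z^+-z\|=\mathcal O(\alpha r)$, Taylor's formula and \eqref{eq:expand} give
\[
q^+=q-16\alpha q\cos\phi+\alpha\xi\cos\phi\Big(1+\frac{\cos\phi}r\Big)+\mathcal O(\nu+\alpha^2).
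\]
Using $\xi^2=1$ and \eqref{eq:regime}, we rewrite this as
\begin{equation}\label{eq:q}
q^+=(1-16\alpha)q+\alpha\xi a,\qquad a=\cos\phi\Big(1+\frac{\cos\phi}r\Big)+16\xi q(1-\cos\phi)+\mathcal O(\eta).
\end{equation}
The first term of $a$ lies in $[0.96,3]$, and the second is at most $0.16$ in absolute value. So $\frac12\le a\le4$ for small $\eta$.

\emph{Step 2: the set $\mathcal D$ is invariant.} First, $z_1^+\ge0.96r-\mathcal O(\alpha r)>0$. Second, \eqref{eq:q} gives $|q^+|\le\frac14(1-16\alpha)+4\alpha=\frac14$. Third, let $\rho=\|z+e\|\ge r$ and $e_\rho=(z+e)/\rho$. Then
\[
\ip{J(z+e)}{e_\rho}=0,\qquad-q\ip{Jz}{e_\rho}=qz_2/\rho\ge0,\qquad\ip{z-e}{e_\rho}=\rho-2\ip e{e_\rho}.
\]
Moreover $\ip e{e_\rho}\ge\cos\phi\ge0.96$, because adding $e$ decreases the angle with the first axis. By \eqref{eq:expand}, for small $\eta$,
\[
\|z^++e\|\ge\ip{z^++e}{e_\rho}\ge(1-\nu)\rho+1.92\nu-\mathcal O(\alpha^2\rho)\ge(1-1.2\nu)\rho+1.8\nu\ge\tfrac32.
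\]
Thus $z^+\in\mathcal D$. Starting from $z^0=e$, relations \eqref{eq:r} and \eqref{eq:q} hold at every step.

\emph{Step 3: the angle correlates with the chain.} Let $r_t,q_t$ correspond to $z^t$, and put $\chi_t=\E[\xi^tq_t]$. Then $\chi_0=0$. Since $q_{t+1}$ is $\F_t$-measurable, \eqref{eq:q} gives
\[
\chi_{t+1}=\lambda\,\E[\xi^tq_{t+1}]\ge\lambda(1-16\alpha)\chi_t+\lambda\alpha/2.
\]
Hence $\chi_t\ge\frac\alpha2\sum_{j=1}^t\lambda^j(1-16\alpha)^{j-1}\ge0$. For $j\le\tau$ we have $\lambda^j\ge\frac12$ and $(1-16\alpha)^{j-1}\ge1-16\eta\ge\frac12$. So $\chi_t\ge\alpha\tau/8$ for all $t\ge\tau$.

\emph{Step 4: the radius grows.} By \eqref{eq:r}, $\E r_{t+1}\ge(1-2\nu)\E r_t+\alpha\chi_t$. If $T\ge1/\nu$, then $T-\tau\ge1/(2\nu)$ by \eqref{eq:regime}, and
\[
\E r_T\ge\frac{\alpha^2\tau}{16\nu}\big(1-(1-2\nu)^{T-\tau}\big)\ge\frac{\alpha^2\tau}{32\nu}.
\]
Since $\alpha^2\tau/\nu\ge1/\eta\ge64$, it follows that $\E\|z^T-e\|\ge\E r_T-1\ge\alpha^2\tau/(64\nu)$.

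Now replace $F(z,\xi)$ by $sF(z/s,\xi)$ with $s=\sigma_*/(2\ell)$. This preserves the Lipschitz and monotonicity constants, makes the noise at the solution equal to $\sigma_*$ in norm, and multiplies the solution and all iterates by $s$. For the rescaled instance,
\[
\E\|z^T-z^*\|\ge\frac{\alpha\tau\sigma_*}{128\mu}=\frac{\eta\sqrt{\Psi_2}\,\sigma_*}{128\mu}.
\]
Jensen's inequality and $\Psi\le2\Psi_2$ give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Let $F(z,\xi)=\mu z-\sigma_*\xi/2$ and $\vartheta=2\mu\sqrt\epsilon/\sigma_*\le\frac12$. Consider the two chains with stationary distributions $\pi_{\pm\vartheta}$. The solutions are $\pm\sqrt\epsilon$, and $|F(z^*,\xi)|\le\sigma_*$ in both cases. We have
\[
\mathrm{KL}(\pi_\vartheta\|\pi_{-\vartheta})=\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2.
\]
By joint convexity of the divergence, each transition contributes at most $3(1-\lambda)\vartheta^2\le3\vartheta^2/\tau$. The laws $\mathbb P_\pm$ of the observed path therefore satisfy
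\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le3\vartheta^2\Big(1+\frac T\tau\Big)\le\frac34+\frac{12\mu^2\epsilon T}{\tau\sigma_*^2}.
\]
Independent randomization does not change this divergence. The Bretagnolle--Huber inequality \cite[Chapter~2]{tsy} gives
\[
\mathbb P_+(\hat z\le0)+\mathbb P_-(\hat z>0)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\big).
\]
Each event implies $|\hat z-z^*|^2\ge\epsilon$ on the corresponding instance, and $\frac14\exp(-\frac34)\ge\frac19$.
\end{proof}

\appendix
\part*{Supplementary Material}
\section{Auxiliary Facts}
For $x,y\in\R^d$ and $s>0$, Young's inequality states that
\begin{equation}\label{eq:young}
2|\ip xy|\le s\|x\|^2+\|y\|^2/s.
\end{equation}
If $x^+=\Pi(x-y)$ and $x'\in\Z$, the optimality condition $\ip{x-y-x^+}{x'-x^+}\le0$ can be written as
\begin{equation}\label{eq:proj}
2\ip y{x^+-x'}\le\|x-x'\|^2-\|x^+-x'\|^2-\|x^+-x\|^2.
\end{equation}
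Hoeffding's lemma states that a centered variable $X$ with values in an interval of length $2a$ satisfies $\E\exp(sX)\le\exp(s^2a^2/2)$.

\begin{lemma}[Poisson equation for $\Q^\tau$]\label{lem:poisson}
Under Assumptions~\ref{as:noise} and \ref{as:mix}, there is $g:\Xi\to\R^d$ such that $b=g-h$ with $h=\Q^\tau g$. The norms of $b$, $g$ and $h$ are at most $G=6\sigma_*$. In case (a) these are supremum norms. In case (b) they are $L^2(\pi)$ norms, and the identities hold $\pi$-almost everywhere.
\end{lemma}
\begin{proof}
The coefficient in Assumption~\ref{as:mix} is submultiplicative and $\pi$ is invariant. So, for $j\ge1$, the measure $\varrho_\xi=|\Q^{j\tau}(\xi,\cdot)-\pi|$ has total mass at most $2^{1-j}$. Since $b$ has mean zero under $\pi$,
\[
\|\Q^{j\tau}b(\xi)\|\le\int\|b\|\,d\varrho_\xi.
\]
In case (a) this is at most $2^{1-j}\sigma_*$. In case (b), the Cauchy--Schwarz inequality and $\varrho_\xi\le\Q^{j\tau}(\xi,\cdot)+\pi$ give
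\[
\|\Q^{j\tau}b(\xi)\|^2\le2^{1-j}\Big(\int\|b(\xi')\|^2\,\Q^{j\tau}(\xi,d\xi')+\sigma_*^2\Big).
\]
The integral of the right side with respect to $\pi$ is at most $2^{2-j}\sigma_*^2$. In both cases the relevant norm of $\Q^{j\tau}b$ is thus at most $2^{1-j/2}\sigma_*$. The series $h=\sum_{j\ge1}\Q^{j\tau}b$ converges and has norm at most $5\sigma_*$. Set $g=b+h$. The operator $\Q^\tau$ is continuous in either norm, so $\Q^\tau g=h$.
\end{proof}
\end{document}
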